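\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\title{\Large Weak Convergence of the Susceptible Survival Estimator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixture cure model, the survival function of susceptible individuals is estimated by shifting and rescaling the Kaplan-Meier (KM) curve. Tai, Wang and Wells showed that, under sufficient follow-up and an integrability condition, this estimator converges weakly on the whole support of the susceptible failure time. Their argument takes as given the hard part, which is the behavior of the KM estimator where the risk set runs out. We give a short proof that includes this part. The Duhamel identity, with the true and estimated curves interchanged, writes the KM error as a map of norm at most two applied to a Nelson-Aalen integral with a deterministic integrand. One second-moment calculation then linearizes that integral on the entire support. The proof needs no truncation, no in-probability linear bounds and no martingale central limit theorem, and it allows atoms, unbounded support and a zero cure rate. We also deduce nonparametric efficiency and the asymptotic normality of the susceptible tau process.
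\end{abstract}

\noindent\textbf{Keywords:} Cure mixture model, Duhamel identity, Influence function, Kaplan-Meier estimator, Sufficient follow-up, Tau process, Weak convergence

\section{Introduction}

Survival curves from immunotherapy trials often end in a plateau. The mixture cure model reads its height as the proportion of long-term survivors and describes the other patients by a susceptible survival function \cite{MZ96}. Tai, Wang and Wells \cite{TWW} estimate this function by removing the plateau from the Kaplan-Meier (KM) curve and rescaling. Their main limit theorem, Theorem 1 of \cite{TWW}, states that the estimator converges weakly to a Gaussian process. Since the plateau is estimated at the last failure, inference at any time point depends on the extreme right tail of the KM curve, where few subjects may remain at risk.

The proof in \cite{TWW} invokes tightness of the KM process on the whole support and the limit theory of Maller and Zhou for the cure rate \cite{MZ92,MZ96}. The whole-support theorem is due to Gill \cite{Gill83} for the process stopped at the largest observation, and to Ying \cite{Ying} for the unstopped process; see also \cite{Gill94}. This is the closest earlier work and the simplest complete route known to us. Dobler \cite{Dobler} follows it for the bootstrap, and Dobler and Musta \cite{DM} apply its conclusion to cure models. Related results include central limit theorems for KM integrals \cite{Stute,Akritas}, whole-line approximations by independent sums \cite{ChenLo}, and mean-square bounds for the stopped process \cite{Yang}.

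We prove the theorem of \cite{TWW} without using any limit theorem for the KM estimator, the Nelson-Aalen estimator or the cure rate estimator. Section~\ref{sec:one} explains the simplification and states the one-sample results. Section~\ref{sec:two} treats the two-sample comparison. Our three theorems are numbered as their counterparts in \cite{TWW}. All proofs appear in the Supplementary Material below, where Section~\ref{sec:main} contains the proof of the main theorem.

\section{Estimation of the Susceptible Survival Function}\label{sec:one}

Let the failure time $T\in(0,\infty]$ and the censoring time $C\in[0,\infty)$ be independent, with survival functions $S=1-F$ and $G$. The cure rate is $\eta=\Pr(T=\infty)<1$, and the susceptible survival function is
\[
S_a=1-F_a=\frac{S-\eta}{1-\eta}.
\]
Let $\zeta$ and $\zeta_C$ be the right endpoints, possibly infinite, of the supports of $F_a$ and of $C$. Follow-up is sufficient when $\zeta\le\zeta_C$. The integrability condition of \cite{TWW} is
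\begin{equation}\label{kappa}
\kappa=\int_0^\zeta\frac{dF(u)}{G(u-)}<\infty .
\end{equation}
Throughout, $\int_s^t$ is an integral over $(s,t]$, a subscript minus denotes left limits, and $\Delta$ denotes jumps. Curves and processes are defined at infinity by their limits, so $S(\zeta)=\eta$.

\subsection{The Product-Limit Estimator on the Whole Support: A Review}

We observe $n$ independent copies $(X_i,\delta_i)$ of $X=T\wedge C$ and $\delta=I(T\le C)$. Put $N_i(t)=\delta_iI(X_i\le t)$, $Y_i(t)=I(X_i\ge t)$, $d\Lambda=dF/S_-$ and $dM_i=dN_i-Y_i\,d\Lambda$. Write $N$, $Y$ and $M$ for the sums over $i$, and let $\pi(t)=\Pr(X\ge t)=S(t-)G(t-)$. The estimators are
\[
d\hat\Lambda=\frac{dN}{Y},\qquad
\hat S(t)=1-\hat F(t)=\prod_{u\le t}\{1-\Delta\hat\Lambda(u)\},\qquad
\hat S_a=1-\hat F_a=\frac{\hat S-\hat\eta}{1-\hat\eta},
\]
where $\hat\eta=\hat S(\zeta)$ is the value of $\hat S$ at the last observed failure. If no failure is observed, an event whose probability tends to zero, set $\hat S_a=0$.

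The usual analysis starts from the Duhamel identity in the form
\begin{equation}\label{usual}
\hat F(t)-F(t)=S(t)\int_0^t\frac{\hat S(u-)}{S(u)}\,d(\hat\Lambda-\Lambda)(u).
\end{equation}
The integrand is random and may be unbounded. One first applies a martingale central limit theorem on $[0,s]$ with $s<\zeta$. To let $s\uparrow\zeta$, one combines in-probability linear bounds for $\hat S/S$ and $n\pi/Y$ with Lenglart's inequality and integration by parts. A further argument covers the times after the largest observation.

We interchange the two curves in \eqref{usual}:
\begin{equation}\label{reverse}
\hat F(t)-F(t)=\int_0^t\hat S(t\mid u)\,\{S(u-)\,d\hat\Lambda(u)-dF(u)\},\qquad
\hat S(t\mid u)=\prod_{u<r\le t}\{1-\Delta\hat\Lambda(r)\}.
\end{equation}
The factor $\hat S(t\mid u)$ is not predictable. However, it is monotone in $u$ and lies in $[0,1]$, so it can be removed path by path at the cost of a factor two. What remains contains no product-limit estimator, and its second moment is controlled directly by \eqref{kappa}. The identity \eqref{reverse} itself is known. It is an instance of the general Duhamel equation \cite{GJ}, and is closely related to van der Laan's identity \cite{vdL}. Our contribution is its use to treat all of $[0,\zeta]$ at once.

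\subsection{Large-Sample Properties under Sufficient Follow-Up}

Let $D=D[0,\zeta]$ be the space of c\`adl\`ag functions on the compact interval $[0,\zeta]\subset[0,\infty]$, with the supremum norm $\|\cdot\|$. Weak convergence in this norm implies weak convergence in the Skorokhod topology. Put $S(t\mid u)=S(t)/S(u)$ for $u<t\le\zeta$ and $S(t\mid t)=1$, and define
\begin{equation}\label{psi}
g_t(u)=\frac{F_a(t)S(\zeta\mid u)-I(u\le t)S(t\mid u)}{1-\eta},\qquad
\psi_t(X_i,\delta_i)=\int_0^\zeta\frac{g_t(u)}{G(u-)}\,dM_i(u).
\end{equation}

\begin{theorem}\label{thm1}
Let $0\le\eta<1$ and $\zeta\le\zeta_C$, and suppose that \eqref{kappa} holds. Then $\sqrt n(\hat S_a-S_a)$ converges weakly in $D[0,\zeta]$ to a tight mean-zero Gaussian process. Moreover,
\begin{equation}\label{linear}
\sup_{0\le t\le\zeta}\Bigl|\sqrt n\{\hat S_a(t)-S_a(t)\}-n^{-1/2}\sum_{i=1}^n\psi_t(X_i,\delta_i)\Bigr|=o_P(1).
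\end{equation}
\end{theorem}

\noindent
The statement in \cite{TWW} also assumes uniform convergence of $Y/n$ to $SG$, and the model there excludes common atoms of $T$ and $C$. Neither restriction is needed here.

The next result identifies $\psi_t$ with the influence function given in \cite{TWW}. Let
\[
f_t(x)=\frac{I(x>t)-S_a(t)}{1-\eta}\quad(x<\infty),\qquad f_t(\infty)=0,\qquad
q_t(u)=\int_{[u,\zeta]}f_t\,dF.
\]
By the law of large numbers, $\pi$ and $q_t$ are the probability limits that carry these names in \cite{TWW}.

\begin{theorem}\label{thm2}
Under the conditions of Theorem~\ref{thm1}, for each $t\in[0,\zeta]$ the estimator $\hat S_a(t)$ is regular, asymptotically linear with influence function $\psi_t$, and nonparametrically efficient. If $C$ has a continuous distribution with cumulative hazard $\Lambda_C$, then almost surely
\begin{equation}\label{ipcw}
\psi_t(X,\delta)=\frac{\delta f_t(X)}{G(X)}+\int_0^\zeta\frac{q_t(u)}{\pi(u)}\,dM_C(u),
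\end{equation}
where $M_C(u)=(1-\delta)I(X\le u)-\Lambda_C(u\wedge X)$.
\end{theorem}

\noindent
Theorems 2 and 3 of \cite{TWW} do not repeat condition \eqref{kappa}. We read it as a standing assumption, because Section~\ref{sec:example} shows that both statements are false without it.

\section{Two-sample Application}\label{sec:two}

Consider independent samples of sizes $n_0$ and $n_1$, with $n=n_0+n_1$, and mark the quantities of Group $\ell$ by a subscript $\ell$. As in \cite{TWW}, assume that $T_\ell$ and $C_\ell$ have no common atoms. The susceptible tau process of \cite{TWW} is
\[
\tau_a(t)=\int_0^tS_{a,1}\,dF_{a,0}-\int_0^tS_{a,0}\,dF_{a,1}.
\]
Let $\hat G_\ell$ be the KM estimator of $G_\ell$, and let $\tilde X_{ij}=X_{0,i}\wedge X_{1,j}$. The estimator proposed there is
\begin{equation}\label{tauhat}
\hat\tau_a(t)=\frac{1}{n_0n_1(1-\hat\eta_0)(1-\hat\eta_1)}
\sum_{i,j}\frac{\operatorname{sign}(X_{1,j}-X_{0,i})\,I(\tilde X_{ij}\le t)}{\hat G_0(\tilde X_{ij})\hat G_1(\tilde X_{ij})}\,\hat w_{0,i}\hat w_{1,j}.
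\end{equation}
The sum runs over the pairs with distinct times whose earlier time is uncensored. After simplification, the weights of \cite{TWW} are $\hat w_{\ell,i}=1-(1-\delta_{\ell,i})\hat\eta_\ell/\hat S_\ell(X_{\ell,i})$, read as one when $\delta_{\ell,i}=1$.

\begin{theorem}\label{thm3}
If each sample contains an observed failure, then almost surely
\begin{equation}\label{plugin}
\hat\tau_a(t)=\int_0^t\hat S_{a,1}\,d\hat F_{a,0}-\int_0^t\hat S_{a,0}\,d\hat F_{a,1}\qquad\text{for all }t.
\end{equation}
If both groups satisfy the conditions of Theorem~\ref{thm1} and $n_1/n\to p_1\in(0,1)$, then $\sqrt n(\hat\tau_a-\tau_a)$ converges weakly in $D[0,\infty]$ to a mean-zero Gaussian process.
\end{theorem}

\noindent
This gives the pointwise normality stated in \cite{TWW}, without the second-moment assumption made there on the pairwise kernel.

\section{Concluding Remarks}

In the form \eqref{reverse}, the Duhamel identity separates the product-limit structure from the shrinking risk set. The first is handled by monotonicity and the second by a binomial moment. Along the way we obtain the KM limit theorem of Gill and Ying under \eqref{kappa}, together with the finite-sample bound $E\|\hat S-S\|^2\le256\kappa/n$. The two-sample theory then needs no $U$-statistic expansion, because the weighted pairwise estimator is exactly a plug-in estimator. Our arguments do not address the extrapolated estimators that \cite{TWW} considers under insufficient follow-up.

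\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Foundations}

The proof of Theorem~\ref{thm1} uses Doob's inequalities, the ordinary multivariate central limit theorem, the basic rules of weak convergence, and the following two textbook facts.

\medskip\noindent
\emph{(A) Counting-process integrals} \cite[Chapter 2]{FH}. If $h$ is predictable and $v=E\int_0^\zeta h^2Y\,d\Lambda$ is finite, then $\int_0^\cdot h\,dM$ is a mean-zero martingale with variance at most $v$. Hence $E\|\int_0^\cdot h\,dM\|^2\le4v$ by Doob's inequality.

\medskip\noindent
\emph{(B) Criterion for weak convergence} \cite[Theorem 18.14]{vdV}. Suppose that processes with bounded paths have convergent finite-dimensional distributions. Suppose also that, for each $\epsilon>0$, the index set has a finite partition such that the probability of an oscillation larger than $\epsilon$ within some cell has limit superior at most $\epsilon$. Then the processes converge weakly in the supremum norm to a tight limit.

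\medskip
Several devices below are borrowed. Inverse binomial moments are familiar from Nelson-Aalen theory \cite{Aalen}. Deducing tightness of martingales from their finite-dimensional limits is the idea of Loynes \cite{Loynes}. Approximation by step functions is the Helly-Bray device used in \cite{Gill89,GJ}. The conversion to \eqref{ipcw} is of the type introduced by Robins and Rotnitzky \cite{RR}, and the weighted form of the KM estimator in \eqref{masses} appears in \cite{SD}.

\section{Proofs of Theorems 1, 2, and 3}

\subsection{Theorem 1: Weak Convergence}\label{sec:main}

Let $d\nu=dF/G_-$. This measure has total mass $\kappa$, and $\pi>0$ holds $\nu$-almost everywhere. Define
\[
U_n(t)=\sqrt n\Bigl\{\int_0^tS_-\,d\hat\Lambda-F(t)\Bigr\},\qquad
W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\int_0^t\frac{dM_i}{G_-}.
\]
Both processes have paths of bounded variation. For $W_n$ this follows from $E\int_0^\zeta(dN+Y\,d\Lambda)/G_-=2nF(\zeta)$.

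\paragraph{Step 1: The identity.}
The step function $u\mapsto\hat S(t\mid u)$ has jumps $\hat S(t\mid u)\Delta\hat\Lambda(u)$. The product rule for $u\mapsto S(u)\hat S(t\mid u)$ on $(0,t]$ therefore gives
\[
S(t)-\hat S(t)=\int_0^tS(u-)\hat S(t\mid u)\,d\hat\Lambda(u)-\int_0^t\hat S(t\mid u)\,dF(u),
\]
which is \eqref{reverse}. For $v\in D$, put
\[
\Phi v(t)=v(t)-\int_0^tv(u-)\,d_uS(t\mid u),
\]
and define $\hat\Phi$ in the same way from $\hat S(t\mid u)$. Both kernels are nondecreasing in $u$ with values in $[0,1]$, so both linear maps have norm at most two. For $e_s=I_{[s,\zeta]}$ we have
\begin{equation}\label{steps}
\Phi e_s(t)=I(t\ge s)S(t\mid s),\qquad \hat\Phi e_s(t)=I(t\ge s)\hat S(t\mid s).
\end{equation}
The linear combinations of the $e_s$, $0\le s\le\zeta$, are dense in $D$, so both maps take $D$ into $D$. If $v$ has bounded variation and $v(0)=0$, integration by parts gives $\Phi v(t)=\int_0^tS(t\mid u)\,dv(u)$, and likewise for $\hat\Phi$. Thus \eqref{reverse} reads
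\begin{equation}\label{operator}
\sqrt n(\hat F-F)=\hat\Phi U_n .
\end{equation}

\paragraph{Step 2: Linearization.}
Write $J=I(Y>0)$ and $\mu=EY=n\pi$, with $J/Y=0$ when $Y=0$. Since $d\hat\Lambda=(J/Y)\,dM+J\,d\Lambda$ and $dM=J\,dM$,
\begin{equation}\label{difference}
U_n(t)-W_n(t)=\int_0^t\frac{J(\mu-Y)}{\sqrt n\,G_-Y}\,dM-\sqrt n\int_0^t(1-J)\,dF .
\end{equation}
By (A), the expected squared norm of the first term is at most $4\int r\,d\nu$, where
\[
r=E\,\frac{J(Y-\mu)^2}{\mu Y}\le4\min(1,1/\mu).
\]
To check this bound, note that $r\le EY/\mu=1$ when $\mu\le1$. When $\mu>1$, use $J/Y\le2/(Y+1)$ and the binomial formula $E(Y+1)^{-1}=\{1-(1-\pi)^{n+1}\}/\{(n+1)\pi\}\le1/\mu$ to get
\[
r\le\frac2\mu\,E\frac{(Y-\mu)^2}{Y+1}
=\frac2\mu\Bigl\{(\mu+1)^2E\frac1{Y+1}-(\mu+1)\Bigr\}
\le\frac{2(\mu+1)}{\mu^2}\le\frac4\mu .
\]
The second term of \eqref{difference} is monotone in $t$. Write its square at $\zeta$ as a symmetric double integral, and bound the integral over the later variable by $S_-$. This gives
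\[
nE\Bigl\{\int_0^\zeta(1-J)\,dF\Bigr\}^2
\le2n\int_0^\zeta\Pr(Y=0)\,S_-\,dF
\le2\int\mu e^{-\mu}\,d\nu\le2\int\min(1,1/\mu)\,d\nu .
\]
Combining the two bounds and using dominated convergence, we obtain
\begin{equation}\label{key}
E\|U_n-W_n\|^2\le36\int\min\Bigl(1,\frac1{n\pi}\Bigr)d\nu\longrightarrow0 .
\end{equation}
Also $E\|W_n\|^2\le4\kappa$ by (A). Hence $E\|U_n\|^2\le64\kappa$, and \eqref{operator} yields
\begin{equation}\label{rate}
E\|\hat S-S\|^2\le256\,\kappa/n .
\end{equation}

\paragraph{Step 3: Convergence of $W_n$.}
The process $W_n$ is a normalized sum of independent copies of one square-integrable martingale, so its finite-dimensional distributions have centered Gaussian limits. Given $\epsilon>0$, choose $0=s_0<\dots<s_k=\zeta$ so that each open interval $(s_{j-1},s_j)$ has $\nu$-measure at most $\epsilon^5$. The increment $B_{nj}=W_n(s_j-)-W_n(s_{j-1})$ has a variance $\sigma_j^2$ that does not depend on $n$, and $\sigma_j^2\le\nu((s_{j-1},s_j))$ by (A). Doob's inequality for the submartingale $(|W_n(\cdot)-W_n(s_{j-1})|-\epsilon)^+$ gives
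\[
\Pr\Bigl\{\sup_{s_{j-1}\le u<s_j}|W_n(u)-W_n(s_{j-1})|>2\epsilon\Bigr\}
\le\frac{E(|B_{nj}|-\epsilon)^+}{\epsilon}
\longrightarrow\frac{E(\sigma_j|Z|-\epsilon)^+}{\epsilon}\le\frac{3\sigma_j^4}{\epsilon^4},
\]
where $Z$ is standard normal. The limit follows from the central limit theorem and boundedness in $L^2$, and the last inequality from $(|x|-\epsilon)^+\le x^4/\epsilon^3$. The bounds on the right sum to at most $3\kappa\epsilon$. Apply (B) with the cells $[s_{j-1},s_j)$ and $\{\zeta\}$. It shows that $W_n$ converges weakly to a tight centered Gaussian process $W$, which lies in $D$ because $D$ is closed under uniform limits.

\paragraph{Step 4: Replacing $\hat\Phi$ by $\Phi$.}
Let $\Psi_n=\hat\Phi-\Phi$, a map of norm at most four. For $s<\zeta$ we have $S(s)>0$, and $\hat S(t\mid s)=\hat S(t)/\hat S(s)$ whenever $\hat S(s)>0$. So \eqref{steps} and \eqref{rate} give $\|\Psi_ne_s\|=o_P(1)$. Also $\Psi_ne_\zeta=0$.

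Since $W$ is tight, with probability at least $1-\epsilon$ it lies in a finite union of open $\epsilon$-balls, whose centers $v_j$ can be taken to be linear combinations of the $e_s$. By the portmanteau theorem, $W_n$ lies in this union with probability at least $1-2\epsilon$ for large $n$. On that event,
\[
\|\Psi_nW_n\|\le4\epsilon+\max_j\|\Psi_nv_j\|=4\epsilon+o_P(1).
\]
Hence $\|\Psi_nW_n\|=o_P(1)$. Together with \eqref{operator} and \eqref{key}, this shows that
\[
Z_n:=\sqrt n(\hat F-F)=\Phi W_n+\Psi_nW_n+\hat\Phi(U_n-W_n)=\Phi W_n+o_P(1)\quad\text{in }D.
\]
Finally, $\hat F_a=\hat F/\hat F(\zeta)$, $F_a=F/F(\zeta)$, and $\hat F(\zeta)\to1-\eta>0$ in probability. Therefore
\[
\sqrt n(\hat S_a-S_a)=\frac{F_aZ_n(\zeta)-Z_n}{\hat F(\zeta)}
=\frac{F_a\,\Phi W_n(\zeta)-\Phi W_n}{1-\eta}+o_P(1).
\]
The leading term at $t$ equals $n^{-1/2}\sum_i\psi_t(X_i,\delta_i)$, which proves \eqref{linear}. It is a fixed bounded linear transform of $W_n$, so it converges weakly to a tight mean-zero Gaussian process. \qed

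\subsection{Theorem 2: The Efficient Influence Function}

Asymptotic linearity is \eqref{linear}. The case $t=\zeta$ is trivial, so fix $t<\zeta$. Let $m=f_t-g_t$ on $[0,\zeta)$ and $m=0$ on $[\zeta,\infty]$. If $\zeta$ is finite, then $m=f_t-g_t$ also holds at $\zeta$. Substituting \eqref{psi} gives $S(u)m(u)=\int_u^\zeta f_t\,dF$ for $u\le\zeta$, and in particular $m(0)=0$. By the product rule, $S_-\,dm=(m-f_t)\,dF$. Thus
\begin{equation}\label{m}
m(u)=-\int_0^ug_t\,d\Lambda\qquad\text{whenever }S(u-)>0.
\end{equation}
This applies almost surely at $u=T$ and at $u=X$.

\paragraph{Regularity and efficiency.}
An estimator is regular and efficient if it is asymptotically linear with an influence function that represents the pathwise derivative of the parameter and lies in the closed linear span of the scores \cite[Lemma 25.23]{vdV}. We check these two properties.

Let the laws of $T$ and $C$ vary along paths that are differentiable in quadratic mean, with scores $a$ and $b$. The score of the observation is then $E\{a(T)+b(C)\mid X,\delta\}$ \cite[Lemma 25.34]{vdV}. By the quotient rule, the derivative of $S_a(t)=\Pr(t<T<\infty)/\Pr(T<\infty)$ is $E\{f_t(T)a(T)\}$. Integrating out $T$ or $C$ in \eqref{psi} and using \eqref{m}, we find
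\[
E(\psi_t\mid C)=0,\qquad
E(\psi_t\mid T)=g_t(T)I(T<\infty)-\int_0^Tg_t\,d\Lambda=f_t(T).
\]
So the inner product of $\psi_t$ with the score is $E\{f_t(T)a(T)\}$, as required.

For finite $s$ with $\Lambda(s)<\infty$, the function $a(T)=I(T\le s)-\Lambda(T\wedge s)$ is bounded and centered. It is the score of the path with density $1+\theta a$, and $E\{a(T_1)\mid X_1,\delta_1\}=M_1(s)$ by optional stopping at $C_1$. The corresponding indicators $I_{(0,s]}$ span a dense subspace of $L^2(G_-\,dF)$, and $g_t/G_-$ belongs to this space by \eqref{kappa}. Fact (A) with $n=1$ now places $\psi_t$ in the closed linear span of the scores.

\paragraph{The weighted form.}
If $C$ has a continuous distribution, then $G(X)>0$ almost surely and $d(1/G)=d\Lambda_C/G$. By \eqref{m} and the product rule,
\[
\frac{m(X)}{G(X)}=-\int_0^X\frac{g_t}{G}\,d\Lambda+\int_0^X\frac mG\,d\Lambda_C .
\]
Insert this into $\psi_t=\delta\{f_t(X)-m(X)\}/G(X)-\int_0^X(g_t/G)\,d\Lambda$ to obtain
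\[
\psi_t=\frac{\delta f_t(X)}{G(X)}+\int_0^\zeta\frac mG\,dM_C .
\]
On $(0,X\wedge\zeta]$ we have $m/G=q_t/\pi$ except at the countably many atoms of $F$. Almost surely $M_C$ gives them no mass, and \eqref{ipcw} follows. \qed

\subsection{Theorem 3: The Susceptible Tau Process}

Work first within one group and omit its subscript. Almost surely no failure is tied with a censored observation. The product $\hat S\hat G$ then telescopes to $Y(\cdot+)/n$. With $N_C$ counting the censored observations, it follows that
\begin{equation}\label{masses}
d\hat F=\frac{dN}{n\hat G},\qquad -d\hat G=\frac{dN_C}{n\hat S},\qquad \hat\eta\,\hat G(\infty)=0 .
\end{equation}
Consequently,
\begin{equation}\label{weights}
\frac1n\sum_{j:X_j>u}\hat w_j=\hat S(u)\hat G(u)-\hat\eta\{\hat G(u)-\hat G(\infty)\}
=(1-\hat\eta)\,\hat G(u)\,\hat S_a(u).
\end{equation}
Consider the pairs in \eqref{tauhat} with $X_{0,i}<X_{1,j}$. Sum over $j$ by \eqref{weights} with $u=X_{0,i}$, and then over $i$ by \eqref{masses}. The result is $\int_0^t\hat S_{a,1}\,d\hat F_{a,0}$. A time $u$ with $\hat G_1(u)=0$ contributes to neither side, since then no $X_{1,j}$ exceeds $u$ and $\hat S_{a,1}(u)=0$. The remaining pairs are treated symmetrically, which proves \eqref{plugin}.

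Let $V_\ell=\sqrt n(\hat S_{a,\ell}-S_{a,\ell})$, which vanishes on $[\zeta_\ell,\infty]$. By Theorem~\ref{thm1} and independence, $(V_0,V_1)$ converges weakly in $D[0,\infty]^2$ to a tight centered Gaussian pair. After integration by parts, $\sqrt n$ times the error of the first integral in \eqref{plugin} is
\[
\int_0^tV_1\,dF_{a,0}-S_{a,1}(t)V_0(t)-\int_0^tV_0(u-)\,dF_{a,1}(u)+\int_0^tV_1\,d(\hat F_{a,0}-F_{a,0}).
\]
The map $v\mapsto\int_0^\cdot v\,d(\hat F_{a,0}-F_{a,0})$ has norm at most two. It sends each $I_{[s,\infty]}$ to a function of norm at most $2\|\hat F_{a,0}-F_{a,0}\|=o_P(1)$. The covering argument of Step 4 therefore shows that the last term is $o_P(1)$ uniformly in $t$. The other three terms form a fixed bounded linear transform of $(V_0,V_1)$. The second integral in \eqref{plugin} has the same expansion with the groups exchanged, and the continuous mapping theorem completes the proof. \qed

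\section{The Role of the Integrability Condition}\label{sec:example}

Let $T$ and $C$ be exponential with rates $1$ and $2$. Then $\eta=0$ and $\zeta=\zeta_C=\infty$, but $\kappa=\infty$. Here $\delta$ is independent of $X$. So the indicators $\delta_{[1]},\dots,\delta_{[n]}$, listed from the largest observation downward, are independent Bernoulli$(1/3)$ variables, and $\hat\eta=\prod_k(1-\delta_{[k]}/k)$. The sum $\sum_{k=2}^n\delta_{[k]}\log(1-1/k)$ has mean $-\frac13\log n$ and bounded variance. Hence $\hat\eta=n^{-1/3}e^{O_P(1)}$ on the event $\{\delta_{[1]}=0\}$, which has probability $2/3$.

Applying \eqref{rate} with failure times above $1$ replaced by $\infty$ gives $\hat S(1)-S(1)=O_P(n^{-1/2})$. Since
\[
\hat S_a(1)=\hat S(1)-\frac{\hat\eta\,\hat F(1)}{1-\hat\eta},
\]
the sequence $\sqrt n\{\hat S_a(1)-S_a(1)\}$ is not tight.

Now take this sample as Group 1, and let $T_0\equiv1$ with exponential censoring. For $t\le1$ the population version of the pairwise kernel in \eqref{tauhat} is bounded, so the moment assumption of \cite{TWW} holds. Yet \eqref{plugin} gives $\hat\tau_a(1)=2\hat S_{a,1}(1)-1$, so $\sqrt n\{\hat\tau_a(1)-\tau_a(1)\}$ is not tight either.

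\end{document}
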